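\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Wegman-Carter and Interactive Authentication\\ with Locked Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Authentication with Locked Key}
\institute{}
\maketitle

\begin{abstract}
Abidin and Larsson showed that Wegman-Carter authentication with error
$\epsilon$ fails with probability at most $\epsilon+\epsilon'$ when the
adversary's distribution of the key is $\epsilon'$-close to uniform. A
favourable tag can raise the conditional probability to
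$\epsilon+|\mT|\epsilon'$, where $\mT$ is the set of tags. We ask what happens
if the key is $\epsilon'$-close to uniform after every measurement of the
adversary's quantum memory, but she postpones the measurement. The larger bound
then holds on average, and every Strongly Universal$_2$ family attains it
asymptotically for long messages. We go on to study all perfectly correct
classical protocols for a fixed message set. The least possible failure
probability is $\Theta(\epsilon'^{2/3})$ if only one flow depends on the key,
and also for deterministic protocols with any number of flows. With $r$ keyed
flows and a public random string it is $\epsilon'^{2r/(2r+1)}$, up to
logarithmic factors for fixed $r$. With private randomness alone we achieve the
exponent $(r+1)/(r+2)$ for odd $r$. Thus, failure probability $\epsilon'$ is
attainable up to logarithmic factors, but this needs both randomness and an
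unbounded number of keyed flows.
\end{abstract}

\section{Introduction}

In Wegman-Carter authentication (WCA) \cite{WC}, a secret key selects a hash
function, and the hash of a message serves as its tag. When the key comes from
Quantum Key Distribution (QKD), the adversary Eve may know a little about it.
Abidin and Larsson \cite{AL} describe her knowledge by a probability
distribution at trace distance $\epsilon'$ from the uniform one, and find two
different bounds. Given the tag, her forging probability can be as large as
$\epsilon+|\mT|\epsilon'$. Averaged over the tag, it is at most
$\epsilon+\epsilon'$. The reason is that her distribution is fixed before the
tag appears, and cannot be well suited to many tags at once.

An eavesdropper on QKD obtains her distribution by measuring a quantum system.
Suppose that the hypothesis of \cite{AL} holds whichever measurement she makes.
We then call the key $\epsilon'$-locked. If Eve stores the system, she can
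choose her distribution after seeing the tag. Which of the two bounds describes
her success? And if it is the larger one, can some other protocol do better
with the same key?

\subsection*{Related work, and contribution of this paper}

Waiting for a favourable tag was proposed by Cederl\"of and Larsson \cite{CL},
together with a countermeasure in which Bob contributes a random salt. If the
joint quantum state of the key and Eve's system is $\epsilon'$-close to ideal,
composition gives the bound $\epsilon+\epsilon'$ \cite{BHLMO,Portmann}.
Closeness after measurement is a weaker condition, because of information
locking \cite{DHLST,DFHL,FHS}. Ben-Or et al.\ \cite{BHLMO} convert a guarantee
of the weaker kind into the stronger one at a cost exponential in the key
length. K\"onig et al.\ \cite{KRBM} show that such a cost is necessary, by
attacking the one-time pad. These are the closest earlier results that we know
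of, and they do not determine the forging probability.

One can also regard a locked key as a weak secret, and use the protocols of
\cite{RW,DW} or, against quantum memory, \cite{BJK}. However, only about
$\log(1/\epsilon')$ bits of min-entropy are guaranteed. By the square-root
bound for interactive authentication \cite{NSS}, that guarantee alone cannot
give a failure probability below order $\sqrt{\epsilon'}$.

We show that the larger bound of \cite{AL} is the right one for Strongly
Universal$_2$ (SU$_2$) hashing of long messages. We then determine how far the
exponent $\alpha$ in a failure probability $\epsilon'^{\alpha+o(1)}$ can be
raised. In the last four rows below the message set is fixed, and protocols are
classical and perfectly correct.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Protocols & Best exponent\\
\hline
WCA with SU$_2$ hashing and at least $2|\mT|^{18}$ messages & at most $1/2$\\
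One keyed flow, with or without salt & $2/3$\\
Deterministic, any number of flows & $2/3$\\
$r$ keyed flows, public random string & $\frac{2r}{2r+1}$\\[2pt]
$r$ keyed flows, $r$ odd, private randomness &
 between $\frac{r+1}{r+2}$ and $\frac{2r}{2r+1}$\\[2pt]
\hline
\end{tabular}
\end{center}
The origins of the techniques are given where they are used.

Section~\ref{sec:bg} fixes the model, and Section~\ref{sec:locked} proves three
lemmas on locked keys. Section~\ref{sec:wca} treats WCA. Attacks on arbitrary
protocols are given in Section~\ref{sec:lower} and the interactive protocols in
Section~\ref{sec:upper}. Section~\ref{sec:concl} discusses what remains open.

\section{Background}\label{sec:bg}

Logarithms are binary, and $0<\epsilon'<1$ throughout. The trace distance of
two distributions is $\delta(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. A \emph{key} $K$
with values in a finite set $\mK$ is described by positive semidefinite
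operators $\rho_k$ on Eve's finite-dimensional system, such that
$\rho=\sum_k\rho_k$ has trace one. A measurement $(M_z)$ gives
$P_{KZ}(k,z)=\tr M_z\rho_k$. Let $U$ be the uniform distribution on $\mK$.

\begin{definition}[Locked key]
A key is \emph{$\epsilon'$-locked} if
$\delta(P_{KZ},U\times P_Z)\le\epsilon'$ for every measurement. It is
\emph{strictly $\epsilon'$-locked} if $\delta(P_{K|Z=z},U)\le\epsilon'$ for
every measurement and every outcome of positive probability.
\end{definition}

Our security proofs assume only the first condition, while the keys in our
attacks satisfy the second. The \emph{guessing probability} $g\ge1/|\mK|$ of a
key is the largest probability with which a measurement outputs $K$. It equals
the least trace of an operator $\sigma$ with $\rho_k\le\sigma$ for all $k$
\cite{KRS}.

\begin{definition}[Hash families]
A family $(f_k:\mM\to\mT)_{k\in\mK}$ is \emph{$\epsilon$-ASU$_2$} if, for
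uniform $k$, each $f_k(m)$ is uniform and
$\Pr\{f_k(m')=t'\mid f_k(m)=t\}\le\epsilon$ whenever $m'\ne m$. It is
\emph{SU$_2$} if this holds with $\epsilon=1/|\mT|$.
\end{definition}

In WCA, Alice sends $(m,f_K(m))$, and Bob accepts a pair $(m',t')$ if
$t'=f_K(m')$.

\begin{definition}[Protocol]
A \emph{protocol with $r$ keyed flows} starts with a finite exchange that does
not use the key, called the \emph{preamble}. This is followed by $r$ flows in
alternating directions, the last one from Alice. All flows are classical and
have finite alphabets. Alice has an input in $\mM$, where $|\mM|\ge2$, and Bob
outputs a message or $\bot$. If Eve does not interfere, he outputs Alice's
input with certainty, for every key value.
\end{definition}

The parties may use private randomness. Where stated, they also have a
\emph{public random string}. It is independent of the key and of Eve's initial
system, and Eve can read it but not alter it. We count it as part of the
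preamble. A protocol with neither kind of randomness is \emph{deterministic}.

Eve has one session with each party. She chooses Alice's input and controls the
content and timing of all flows. She \emph{succeeds} if Bob outputs a message
that Alice was not given. For any attack there are operators $0\le F_k\le I$,
not depending on $(\rho_k)$, such that the success probability is
$\sum_k\tr F_k\rho_k$. We write $p(\epsilon')$ for the supremum of this
probability over all attacks and all $\epsilon'$-locked keys.

\section{Guessing a locked key}\label{sec:locked}

We first bound the probability that Eve can place the key in a list of size
$L$. The argument is a weighted form of the joint measurability of noisy
two-outcome measurements, see \cite{BN}.

\begin{lemma}\label{lem:list}
Let $L>0$, $0\le G_k\le I$ and $\sum_kG_k\le LI$. For an $\epsilon'$-locked
key,
\[
 \sum_k\tr G_k\rho_k\le\frac{L}{|\mK|}+2\sqrt L\,\epsilon'.
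\]
\end{lemma}
\begin{proof}
For $s\in\{\pm1\}^{\mK}$, put $X_s=L^{-1/2}\sum_ks_kG_k$ and
\[
 M_s=2^{-|\mK|-1}\Big((I+X_s)^2+I-\frac1L\sum_kG_k^2\Big).
\]
These operators are positive because $G_k^2\le G_k$. Summing over the signs
gives $\sum_sM_s=I$ and $\sum_ss_kM_s=G_k/\sqrt L$. With
$\Delta_k=\rho_k-\rho/|\mK|$, we get
\[
 \sum_k\tr G_k\Delta_k=\sqrt L\sum_{k,s}s_k\tr M_s\Delta_k
 \le2\sqrt L\,\epsilon'.
\]
Finally, $\sum_k\tr G_k\rho\le L$.\hfill$\square$
\end{proof}

Using this lemma for all list sizes at once gives the reduction behind our
protocols. Substituting $g\approx\epsilon'$ in its hypothesis would only give
$\Gamma\sqrt{\epsilon'}$.

\begin{lemma}\label{lem:interp}
Let $|\mK|=2^n\ge\epsilon'^{-2}$. Suppose that for every key, each attack on a
given protocol succeeds with probability at most $\Gamma\sqrt g$, where $g$ is
the guessing probability of that key. Then
$p(\epsilon')\le13(n+2)^2\,\Gamma\epsilon'$.
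\end{lemma}
\begin{proof}
Fix an attack $(F_k)$ and an $\epsilon'$-locked key. On families $Z=(Z_k)$ of
operators, define the seminorm $\|Z\|_F=(\sum_k\tr F_kZ_kZ_k^*)^{1/2}$.
Applying the hypothesis to the normalisation of $(Z_kZ_k^*)$ gives
\begin{equation}\label{eq:hom}
 \|Z\|_F^2\le\Gamma\Big(\tr\sigma\cdot\sum_k\tr Z_kZ_k^*\Big)^{1/2}
 \quad\text{if }Z_kZ_k^*\le\sigma\text{ for all }k.
\end{equation}

Take $L=2^j$ with $0\le j\le n$. The bound in Lemma~\ref{lem:list} is then at
most $3\sqrt L\epsilon'$. Maximising over $(G_k)$ is a strictly feasible
semidefinite program. Its dual minimises $L\tr\sigma+\sum_k\tr B_k$ over
$\sigma,B_k\ge0$ with $\rho_k\le\sigma+B_k$. Hence there are positive operators
with
\[
 \rho_k\le\sigma_j+B_{j,k},\qquad
 \tr\sigma_j\le3\epsilon'2^{-j/2},\qquad
 \sum_k\tr B_{j,k}\le3\epsilon'2^{j/2}.
\]
With inverses taken on the support, put
\[
 X_{j,k}=\sigma_j(\sigma_j+B_{j,k})^{-1}\rho_k^{1/2},\qquad
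 Y_{j,k}=B_{j,k}(\sigma_j+B_{j,k})^{-1}\rho_k^{1/2}.
\]
Their sum is $\rho_k^{1/2}$. Moreover
$X_{j,k}X_{j,k}^*\le\sigma_j(\sigma_j+B_{j,k})^{-1}\sigma_j\le\sigma_j$, and
likewise $Y_{j,k}Y_{j,k}^*\le B_{j,k}$. Now write
\[
 \rho_k^{1/2}=Y_{0,k}+\sum_{j=1}^nZ_{j,k}+X_{n,k},\qquad
 Z_{j,k}=Y_{j,k}-Y_{j-1,k}=X_{j-1,k}-X_{j,k}.
\]
The two expressions for $Z_{j,k}$ bound $Z_{j,k}Z_{j,k}^*$ by both
$2(B_{j,k}+B_{j-1,k})$ and $2(\sigma_j+\sigma_{j-1})$. By \eqref{eq:hom},
\[
 \|Z_j\|_F^2\le6\sqrt{(1+2^{1/2})(1+2^{-1/2})}\;\Gamma\epsilon'
 \le13\Gamma\epsilon'.
\]
For $Y_0$ use $\sigma=\sum_kB_{0,k}$. For $X_n$ use $\sigma=\sigma_n$ and
$\sum_k\tr X_{n,k}X_{n,k}^*\le2^n\tr\sigma_n$. In both cases \eqref{eq:hom}
gives $3\Gamma\epsilon'$. The success probability is
$\|(\rho_k^{1/2})\|_F^2$, so the triangle inequality for the $n+2$ terms
completes the proof.\hfill$\square$
\end{proof}

In the other direction, we need keys that Eve can recover once a transcript has
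narrowed down the candidates. Random constructions are a standard source of
locking \cite{DFHL,FHS}. The version below allows overlapping, weighted lists
of candidates. Means are taken over uniform $k\in\mK$.

\begin{lemma}\label{lem:lock}
Let $u:\mK\to[0,1]$ have mean $\mu>0$, and let $\theta>0$. Let $\mV$ be a
finite set of functions $v$ with $0\le v\le u$ and mean at most $\theta$. There
is a strictly $\epsilon'$-locked key such that, for each $v\in\mV$, some
operators $D_k\ge0$ with $\sum_kD_k\le I$ satisfy
\[
 \tr D_k\rho_k\ge\frac{v_k}{36|\mK|}
 \min\Big\{1,\frac{\epsilon'}{\sqrt{\mu\theta}}\Big\}\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
Put $L=\mu/\theta$ and $Q_0(k)=u_k/(\mu|\mK|)$. Take independent standard
Gaussian vectors $x_{k,i}\in\mathbb R^d$, and define
\[
 R_k(v)=\Big\lfloor\frac{dv_k}{\theta|\mK|}\Big\rfloor,\qquad
 W_k(v)=\frac1d\sum_{i=1}^{R_k(v)}x_{k,i}x_{k,i}^{*}.
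\]
Except with probability $2e^{-s^2/2}$, the singular values of a $d\times R$
standard Gaussian matrix are at most $\sqrt R+\sqrt d+s$ and, if $R\ge d$, at
least $\sqrt R-\sqrt d-s$ \cite[Theorem~II.13]{DS}. Taking $s=d^{1/4}$ and
using the law of large numbers, we can fix vectors such that, as $d\to\infty$,
\begin{align*}
 \textstyle\sum_{k\in S}W_k(u)&\le\big((\sqrt{LQ_0(S)}+1)^2+o(1)\big)I
   &&\text{for }S\subseteq\mK,\\
 \textstyle\sum_kW_k(u)&\ge\big((\sqrt L-1)^2-o(1)\big)I&&\text{if }L>1,\\
 \textstyle\sum_kW_k(v)&\le5I&&\text{for }v\in\mV,\\
 \tr W_k(v)&=(1+o(1))R_k(v)&&\text{for }v\in\mV\cup\{u\}.
\end{align*}
Let $\tau_k=W_k(u)/\sum_{k'}\tr W_{k'}(u)$ and $\tau=\sum_k\tau_k$. The
denominator is $(1+o(1))dL$.

For $M\ge0$ with $\tr M\tau>0$, put $Q(k)=\tr M\tau_k/\tr M\tau$. We claim that
$\delta(Q,Q_0)\le6y$ for large $d$, where $y=L^{-1/2}$. This is trivial if
$y\ge1/6$. Otherwise, uniformly in $M$ and $S$,
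\[
 Q(S)-Q_0(S)\le\frac{(\sqrt{Q_0(S)}+y)^2}{(1-y)^2}-Q_0(S)+o(1)
 \le\frac{4y}{(1-y)^2}+o(1)\le6y.
\]
Now set
\[
 \lambda=\tfrac16\min\{1,\epsilon'/\sqrt{\mu\theta}\},\qquad
 \rho_k=\lambda\mu\tau_k+(1-\lambda u_k)\tau/|\mK|.
\]
Then $\rho=\tau$, and the distribution of the key given the outcome $M$ is
$U+\lambda\mu(Q-Q_0)$. Its distance from $U$ is at most
$6\lambda\sqrt{\mu\theta}\le\epsilon'$.

For $v\in\mV$ take $D_k=W_k(v)/5$. We have $W_k(u)\ge W_k(v)$, and $W_k(v)$ has
rank at most $R_k(v)$. So if $v_k>0$ and $d$ is large,
\[
 \tr D_k\rho_k\ge\frac{\lambda\mu\,(\tr W_k(v))^2}{5(1+o(1))\,dL\,R_k(v)}
 =(1-o(1))\frac{\lambda v_k}{5|\mK|}\ge\frac{\lambda v_k}{6|\mK|}.
\]
\hfill$\square$
\end{proof}

\section{Wegman-Carter authentication with locked key}\label{sec:wca}

We begin with an example. Eve holds a valid tag in the clear, but does not know
which message it belongs to. The name of that message is stored in a quantum
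register, in a basis determined by the tag that Alice is about to send.

\begin{theorem}\label{thm:attack}
\emph{(Attack on SU$_2$ hashing.)} Consider WCA with any SU$_2$ family with
$T=|\mT|\ge2$. Let $N$ be a prime with $T^{18}\le N<|\mM|$, which exists if
$|\mM|\ge2T^{18}$, and put $\epsilon_0=(T-1)/T^2+TN^{-1/6}\le1/T$. There is a
uniformly distributed, strictly $\epsilon'$-locked key for which Eve succeeds
with probability
\[
 \min\Big\{1,\ \frac1T+\Big(1-\frac1T\Big)\frac{\epsilon'}{\epsilon_0}\Big\}
 \ge\min\Big\{1,\ \frac1T+(T-1)\epsilon'\Big\}.
\]
As $N\to\infty$, the left side tends to $\min\{1,1/T+T\epsilon'\}$.
\end{theorem}
\begin{proof}
Choose distinct messages $m_0,\dots,m_N$, identify $\mT$ with
$\{0,\dots,T-1\}$, and write $t(k)=f_k(m_0)$. For each $t$, the vectors
\[
 |u^t_j\rangle=N^{-1/2}\sum_{x=1}^{N}e^{2\pi i(tx^2+jx)/N}|x\rangle,
 \qquad j=1,\dots,N,
\]
form an orthonormal basis, and vectors from different bases have inner products
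of modulus $N^{-1/2}$ \cite{WF}. Define
\[
 \rho_k=\frac1{N|\mK|}\sum_{j=1}^N|u_j^{t(k)}\rangle\langle u_j^{t(k)}|
 \otimes|f_k(m_j)\rangle\langle f_k(m_j)|.
\]
The SU$_2$ property gives $\rho=I/(NT)$. Eve lets Alice send $m_0$, and so
learns $t(k)$. Measuring both registers then gives her a valid pair
$(m_j,f_k(m_j))$.

We show that this key is strictly $\epsilon_0$-locked. The second register is
classical, so by convexity it suffices to consider outcomes
$|\psi\rangle\langle\psi|\otimes|b\rangle\langle b|$ with $\psi$ a unit vector.
Put $a_{t,j}=|\langle\psi|u^t_j\rangle|^2$ and
$\xi_j(k)=T\,\mathbf1\{f_k(m_j)=b\}-1$. The conditional probability of $k$ is
$(1+\sum_ja_{t(k),j}\xi_j(k))/|\mK|$, so the distance to be bounded is
\begin{equation}\label{eq:dist}
 \frac12\sum_t\Ex_k\Big[\mathbf1\{t(k)=t\}\,
 \Big|\sum_ja_{t,j}\xi_j(k)\Big|\Big].
\end{equation}
By the SU$_2$ property, the $\xi_j$ are orthogonal, $\Ex\xi_j^2=T-1$, and
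$\Ex[\mathbf1\{t(k)=t\}|\xi_j|]=2(T-1)/T^2$.

Let $\eta=N^{-1/6}\le1/8$, and call $(t,j)$ heavy if $a_{t,j}\ge\eta^2$.
Suppose that there are $J$ heavy pairs, of total weight $A$. Then $A$ is at
most the norm of the Gram matrix of the corresponding vectors, so
$A\le1+J\eta^3\le1+A\eta$. Hence $A\le1+2\eta$, and the heavy terms contribute
at most $(1+2\eta)(T-1)/T^2$ to \eqref{eq:dist}. For each $t$, the squares of
the remaining $a_{t,j}$ sum to at most $\eta^2$. By the Cauchy-Schwarz
inequality, these terms contribute at most
$\frac12T\cdot T^{-1/2}(T-1)^{1/2}\eta\le T\eta/2$. The total is at most
$\epsilon_0$.

Finally, put $\lambda=\min\{1,\epsilon'/\epsilon_0\}$ and use the key
$\lambda\rho_k+(1-\lambda)\rho/|\mK|$. It is strictly
$\lambda\epsilon_0$-locked, and the same attack succeeds with probability
$\lambda+(1-\lambda)/T$.\hfill$\square$
\end{proof}

For instance, take 64-bit tags, messages of at least 1153 bits, and
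$\epsilon'=2^{-64}$. If Eve measures before seeing the tag, her success
probability is at most $2^{-63}$ by \cite[Theorem~5]{AL}. If she measures
afterwards, it can be one. No tag length covered by the theorem gives less than
$\sqrt{\epsilon'}$, since $1/T+(T-1)\epsilon'\ge2\sqrt{\epsilon'}-\epsilon'$.
The next theorem shows that the example is asymptotically the worst case.

\begin{theorem}\label{thm:wca}
\emph{(Bound for WCA with locked key.)} For WCA with an $\epsilon$-ASU$_2$
family,
\[
 p(\epsilon')\le\epsilon+\min\big\{|\mT|,\,2\sqrt{\epsilon|\mK|}\big\}\,
 \epsilon'.
\]
\end{theorem}
\begin{proof}
We may assume that Eve obtains the tag of some $m\ne m'$ before delivering
$(m',t')$, since she is free to ignore it. Run her attack with a uniformly
random $t$ in place of that tag. This is a measurement with outcome
$(m,t,m',t')$. The event $\{f_K(m)=t,\ f_K(m')=t'\}$ therefore has probability
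at most $\epsilon/|\mT|+\epsilon'$. It also has exactly $1/|\mT|$ times the
success probability of the real attack. This gives the first bound.

If the key is uniform and independent of Eve's state, she succeeds with
probability at most $\epsilon$, whatever that state is. Thus
$\sum_kF_k\le\epsilon|\mK|I$, and Lemma~\ref{lem:list} gives the second
bound.\hfill$\square$
\end{proof}

The second bound favours families with short keys.

\begin{corollary}\label{cor:poly}
For $\ell$-bit messages, WCA with polynomial hashing achieves
$p(\epsilon')\le4(\ell\epsilon')^{2/3}$.
\end{corollary}
\begin{proof}
Write the message as $m_1,\dots,m_d\in\F_q$ with a fixed $d\le\ell$, and put
\begin{equation}\label{eq:poly}
 f_{(x,y)}(m)=y+\sum_{i=1}^dm_ix^i,\qquad(x,y)\in\F_q^2.
\end{equation}
This family is $(\ell/q)$-ASU$_2$, so
$p(\epsilon')\le\ell/q+2\sqrt{\ell q}\,\epsilon'$. Take for $q$ the least power
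of two that is at least $\ell^{1/3}\epsilon'^{-2/3}$.\hfill$\square$
\end{proof}

\section{Attacks on arbitrary protocols}\label{sec:lower}

As in the classical lower bounds \cite{Simmons,NSS}, Eve will imitate a party
by averaging its behaviour over the key. If Alice's flows reveal little about
the key, the imitation is likely to be accepted. Otherwise, at some point one
party has revealed much more than the other, and Eve uses the difference to
unlock the key.

\begin{theorem}\label{thm:lower}
\emph{(Bound for $r$ keyed flows.)} Every protocol with $r$ keyed flows, even
with a public random string, has
\[
 p(\epsilon')\ge\frac{\epsilon'^{\,2r/(2r+1)}}{36(r+1)}.
\]
\end{theorem}
\begin{proof}
Fix messages $m_0\ne m_1$. Let $P$ and $\Ex$ refer to an honest run with
uniform key and input $m_1$, with preamble $y_0$ and keyed flows
$y_1,\dots,y_r$. The kernel $P(y_i|k,y_{<i})$ describes the sender of flow $i$
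against any counterpart, since its private randomness is conditioned only on
its own view. On the support of $P$, define $\gamma_0=1$ and
\[
 \gamma_j=\prod_{\substack{1\le i\le j\\ i\equiv j\ (\mathrm{mod}\ 2)}}
 \frac{P(y_i|k,y_{<i})}{P(y_i|y_{<i})},
 \qquad\text{so that}\qquad
 \gamma_j\gamma_{j-1}=\frac{P(y_{\le j}|k)}{P(y_{\le j})}.
\]
Eve \emph{imitates} a party by playing its part of the preamble honestly and
drawing its keyed flows from $P(y_i|y_{<i})$. This does not touch her quantum
system.

If she imitates Alice throughout, each pair $(k,y)$ in the support of $P$
occurs with probability $P(k,y)/\gamma_r$, and then Bob outputs $m_1$. So with
a perfect key she already succeeds with probability at least
\begin{equation}\label{eq:blind}
 \Ex[1/\gamma_r].
\end{equation}
She can also imitate the receiver of flow $j$ until that flow arrives. Given
$k$, a transcript in the support of $P$ then occurs with probability
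$P(y_{\le j}|k)/\gamma_{j-1}$. If she now identifies $k$, she succeeds. Indeed,
if she is talking to Bob, she continues with Alice's true kernels, and he
outputs $m_1$. If she is talking to Alice, whose input is $m_1$, she runs the
honest protocol with Bob on $m_0$.

Put $q=\epsilon'^{-2/(2r+1)}$. Let $J$ be the least $j$ with $\gamma_j>q^j$, or
$\infty$ if there is none. Some value of $J$ has probability at least $1/(r+1)$
under $P$. If this value is $\infty$, then \eqref{eq:blind} is at least
$q^{-r}/(r+1)$, which suffices.

If the value is $j\le r$, apply Lemma~\ref{lem:lock} with $u=1$,
$\theta=q^{1-2j}$, and one function
$v_k=\min\{1,\theta P(y_{\le j}|k)/P(y_{\le j})\}$ for each possible transcript
$y_{\le j}$. Each has mean at most $\theta$. After flow $j$, Eve makes the
measurement that belongs to the transcript she has seen. She succeeds with
probability at least
\[
 \frac{\min\{1,\epsilon'q^{j-1/2}\}}{36}\;
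 \Ex\min\{1/\gamma_{j-1},\,\theta\gamma_j\}.
\]
When $J=j$, both entries of the last minimum are at least $q^{1-j}$. The bound
is thus at least $\min\{q^{1-j},\epsilon'\sqrt q\}/(36(r+1))$, and
$\epsilon'\sqrt q=q^{-r}\le q^{1-j}$.\hfill$\square$
\end{proof}

The case $r=1$ shows that the exponent in Corollary~\ref{cor:poly} is optimal.
It includes the salted scheme of \cite{CL}, since the salt belongs to the
preamble. Against a deterministic protocol Eve can do better. She knows in
advance for which key values her imitation will pass, and her quantum
information can be concentrated on those values.

\begin{theorem}\label{thm:det}
\emph{(Bound for deterministic protocols.)} Every deterministic protocol, with
any number of flows, has $p(\epsilon')\ge\epsilon'^{2/3}/108$.
\end{theorem}
\begin{proof}
Keep the notation above, but put $q=\epsilon'^{-2/3}$ and let $J$ be the least
$j$ with $\gamma_j>q$. The honest transcript is now a function of $k$. Also,
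$\gamma_j$ is a function of $y_{\le j}$ alone, and
$P(y_{\le j})=1/(\gamma_j\gamma_{j-1})$. If $P(J=\infty)\ge1/3$, then
\eqref{eq:blind} is at least $1/(3q)$. Otherwise there is a party $X$ such that
the set $S$ of keys for which $X$ sends flow $J$ has density at least $1/3$.

Eve imitates the other party, drawing her replies to all possible partial
transcripts in advance. For $k\in S$, these replies agree with the honest
transcript of $k$ before flow $J$ with probability $1/\gamma_{J-1}$. Put
$u_k=\gamma_{J-1}/q\le1$ if $k\in S$ and they agree, and $u_k=0$ otherwise. The
expected mean of $u$ is at least $1/(3q)$. Fix replies for which the mean $\mu$
is at least this large.

For each transcript $y_{\le J}$, let $v$ be the restriction of $u$ to the keys
that produce it. Its mean is at most
$(\gamma_{J-1}/q)P(y_{\le J})=1/(q\gamma_J)<q^{-2}$. Apply
Lemma~\ref{lem:lock} to these functions, with $\theta=q^{-2}$. Eve uses her
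fixed replies until flow $J$, and then measures. She identifies the key, and
hence succeeds, with probability at least
\[
 \frac{\mu}{36}\min\Big\{1,\frac{\epsilon'q}{\sqrt\mu}\Big\}
 \ge\frac1{36}\min\Big\{\frac1{3q},\,\epsilon'\sqrt{q/3}\Big\}
 =\frac{\epsilon'^{2/3}}{108}.
\]
\hfill$\square$
\end{proof}

\section{Security from interaction and randomness}\label{sec:upper}

In the protocols of this section, the parties hash the key with a random
function, and take turns disclosing and checking parts of the result. By
Lemma~\ref{lem:interp}, the aim is a success probability close to $\sqrt g$ for
all $g$ simultaneously.

\subsection*{Hashing the key}

Dodis, Pietrzak and Wichs \cite{DPW} showed that, against classical side
information, a hash function of high independence wastes almost no entropy when
the derived key is used for authentication. We need a version for quantum side
information and partly tampered hash functions. It rests on a noncommutative
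Rosenthal-type inequality (compare \cite{JX}, and \cite{CW} for matrix moment
bounds in extraction), of which we prove a crude form.

\begin{lemma}\label{lem:moment}
Let $0\le A_k\le I$ and $x\sum_kA_k\le I$. Let $b_k\in\{0,1\}$ be $w$-wise
independent with mean $x$, and put $S=\sum_kb_kA_k$. Then
$\Ex S^w\le w^{2w}I$.
\end{lemma}
\begin{proof}
Let $c_j$ be the $j$th cumulant of $b_k$. The moment-cumulant formula gives
\[
 \Ex S^w=\sum_{\mP}\Big(\prod_{B\in\mP}\frac{c_{|B|}}x\Big)T_{\mP},\qquad
 T_{\mP}=x^{|\mP|}\sum A_{k_1}\cdots A_{k_w}.
\]
Here $\mP$ runs over the partitions of $\{1,\dots,w\}$, and the last sum is
over the tuples that are constant on each block. Since
$c_j=\sum_{\mP}(-1)^{|\mP|-1}(|\mP|-1)!\,x^{|\mP|}$, summed over the partitions
of $j$ elements, we have $|c_j|\le xj^j$. So there are at most $w^w$ terms,
each with a coefficient of modulus at most $w^w$.

It remains to show that $\|T_{\mP}\|\le1$. Give each block of size at least two
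an auxiliary register with basis $|k\rangle$. Reading the product from the
right, let the first element of the block act as
$V=\sqrt x\sum_kA_k\otimes|k\rangle$, the intermediate ones as
$\sum_kA_k\otimes|k\rangle\langle k|$, and the last one as $V^*$. Let a
singleton act as $x\sum_kA_k$. The product of these operators is $T_{\mP}$. All
are contractions, since $V^*V=x\sum_kA_k^2\le I$.\hfill$\square$
\end{proof}

\begin{lemma}\label{lem:hash}
Consider an experiment on Eve's system that has no access to $K$. At most once,
it draws a designated fresh seed that defines a function $h:\mK\to\mY$ with
$w$-wise independent uniform values. It may then go on to output a set
$C\subseteq\mK$ and a function $\phi:\mK\to\mY$. Suppose that $(C,\phi)$ always
belongs to a list of at most $N$ pairs determined by the classical record
before the draw. Suppose also that, on every input state, an output occurs with
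probability at most $\pi$. Then, for a key with guessing probability $g$,
\[
 \Pr\{K\in C,\ h(K)=\phi(K)\}
 \le2w^2\Big(\frac{\Pr\{K\in C\}}{|\mY|}+\pi g+N2^{1-w}\Big),
\]
where both events require that there is an output.
\end{lemma}
\begin{proof}
Choose $\sigma\ge\rho_k$ with $\tr\sigma=g$, and put $\kappa=2w^2$. For a
record $z$ before the draw, let $\rho_k^z\le\sigma^z$ be the images of $\rho_k$
and $\sigma$ under the corresponding completely positive map. For $(C,\phi)$ in
the list of $z$, put
\[
 \omega=\sigma^z+\frac1{|\mY|}\sum_{k\in C}\rho_k^z.
\]
Lemma~\ref{lem:moment} applies to $A_k=\omega^{-1/2}\rho_k^z\omega^{-1/2}$ and
$b_k=\mathbf1\{h(k)=\phi(k)\}$, for $k\in C$, with $x=1/|\mY|$. Given $z$ and
the seed, let $0\le G\le I$ be the measurement operator for the output
$(C,\phi)$. Since $S\le\kappa I+\kappa^{1-w}S^w$,
\[
 \sum_{k\in C}b_k\tr G\rho_k^z=\tr G\omega^{1/2}S\omega^{1/2}
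 \le\kappa\tr G\omega+\kappa^{1-w}\tr\omega S^w.
\]
Average over the seed, and sum over $z$ and its list. The first terms give at
most $\kappa(\pi g+\Pr\{K\in C\}/|\mY|)$, by the hypothesis for the state
$\sigma/g$. The second terms give at most $\kappa2^{-w}N(g+1)$, by
Lemma~\ref{lem:moment}.\hfill$\square$
\end{proof}

\subsection*{The protocols}

Both protocols authenticate $\ell$-bit messages and have an integer parameter
$j\ge1$. Put
\[
 b=\Big\lceil\frac{2\log(1/\epsilon')}{2j+1}\Big\rceil,\qquad q=2^b,\qquad
 n=(2j+1)b,\qquad\mK=\F_{2^n}.
\]
Then $2^n\ge\epsilon'^{-2}$ and
$\sqrt q\,\epsilon'\le\sqrt2\,\epsilon'^{2j/(2j+1)}$. We identify $\mK$
linearly with $\{0,1\}^n$. A random polynomial over $\mK$ of degree less than
$w$ has $w$-wise independent uniform values, and the same holds for prefixes of
the values. A party stops as soon as one of its checks fails, and Bob outputs
the message he received if all his checks pass. Three observations are common
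to the two proofs.

\emph{Clean runs.} At the cost of a factor $r+1$, we may declare the attack
lost as soon as a check fails or the parties hold the same message. Only a
failed check by Alice needs an argument. Let Eve guess at which flow, if any,
this will happen. She withholds that flow and proceeds as if Alice had stopped.

\emph{Simulation.} Suppose that an event involves the key only through a string
$H(K)$ of $a$ bits, where the record of the run determines $H$. Let the parties
instead use a uniform string $Y$, drawn at the start. This simulation has no
access to $K$, and
\begin{equation}\label{eq:sim}
 \Pr_{\rm real}\{\text{event}\}=2^a\Pr_{\rm sim}\{\text{event},\ H(K)=Y\}.
\end{equation}
Indeed, for a fixed key value and record, the same operations act on Eve's
system in both experiments, and $Y$ has the required value with probability
$2^{-a}$.

\emph{Choice of depth.} Given $g\ge2^{-n}$, let $e$ be the largest integer in
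$\{0,\dots,j\}$ with $q^{2e-1}g\le1$. Then $q^{2e+1}g\ge1$, also when $e=j$.
Hence
\begin{equation}\label{eq:depth}
 q^{-e}\le\sqrt{qg},\qquad q^eg\le\sqrt{qg}.
\end{equation}
If $e=0$, every probability is at most $\sqrt{qg}$, so we assume $e\ge1$ below.

\medskip
The first protocol has $r=j$ keyed flows. The public string is a random
polynomial of degree less than $w=8n$. The first $2rb$ bits of its value at $K$
are read as keys $k_1,\dots,k_r\in\F_q^2$ for the family \eqref{eq:poly}. Alice
sends $m$ in the preamble. Flow $i$ is
\[
 \big(k_{i-1},\,f_{k_i}(m)\big),
\]
with $k_0$ empty, and its receiver checks the two entries in this order. Each
party uses its own copy of $m$. Delayed disclosure of keys is familiar from
\cite{GF}. Here it forces Eve to make a correct guess for every $k_i$, however
she interleaves the two sessions.

\begin{theorem}\label{thm:public}
\emph{(Optimal exponent with a public random string.)} For $\ell$-bit messages
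and every $r\ge1$, this protocol has
\[
 p(\epsilon')\le c\,\ell^rn^5\,\epsilon'^{\,2r/(2r+1)},
\]
where $c$ is an absolute constant and $n\le2\log(1/\epsilon')+2r+1$.
\end{theorem}
\begin{proof}
A check on $k_i$ is a check of either $k_i$ itself or a tag under $k_i$. Each
party makes checks on $k_1,k_2,\dots$ in this order, and Bob must reach $k_r$.
Stop a clean run when a check on $k_e$ is first passed. Until then only
$k_1,\dots,k_e$ have been used. Simulate these $2eb$ bits by $Y$.

Consider the first check on $k_i$ by either party in the simulation. Before it,
$k_i$ has been used at most once, for the tag in flow $i$. Given the past,
$k_i$ is therefore uniform subject to at most that one tag. The check asks
either for $k_i$, or for the tag of the other party's message, which is
different. It is passed with conditional probability at most $\ell/q$. So on
every input state, the stopping point is reached with probability at most
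$\pi=(\ell/q)^e$.

Apply Lemma~\ref{lem:hash}, with the output $C=\mK$, $\phi\equiv Y$ at the
stopping point. Here $N=1$ and $2^{1-w}\le2^{-2n}\le\pi g$. By \eqref{eq:sim}
and \eqref{eq:depth}, the real probability of reaching that point is at most
\[
 q^{2e}\cdot2w^2(\pi q^{-2e}+2\pi g)=2w^2\ell^e(q^{-e}+2q^eg)
 \le6w^2\ell^r\sqrt{qg}.
\]
Now use Lemma~\ref{lem:interp} with
$\Gamma=6(r+1)w^2\ell^r\sqrt q$.\hfill$\square$
\end{proof}

Without a public string, the parties must agree on the hash function over Eve's
channel. We let them exchange polynomials of rapidly decreasing degrees, in a
pattern determined by the message. If their messages differ, some honestly
drawn polynomial is much longer than all those that Eve can still choose.
Balanced encodings of the message were used in \cite{RW}, and challenge lengths
were used to obtain non-malleability in \cite{PR}.

Let $r=2j-1$. Let $c(m)\in\{0,1\}^{2\ell}$ be $m$ followed by its complement,
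and put $w_\nu=(8n)^{4\ell+1-\nu}$ for $1\le\nu\le4\ell$. A polynomial of
\emph{level} $\nu$ has degree less than $w_\nu$. The second protocol is as
follows.
\begin{enumerate}
\item Alice sends $m$.
\item For $i=1,\dots,2\ell$, Bob sends a random polynomial $h_{2i-1}$ of level
$2i-1$. If $c_i(m)=1$, Alice answers with a random polynomial $h_{2i}$ of level
$2i$. Otherwise she only acknowledges. A party whose message has $c_i=0$ sets
$h_{2i}=0$, and malformed polynomials are read as zero.
\item Each party forms $H=\sum_\nu h_\nu$ from its own copies. For
$i=1,\dots,r$, keyed flow $i$ is the $i$th block of $b$ bits of $H(K)$, and its
receiver checks it. Alice sends the odd flows.
\end{enumerate}

\begin{theorem}\label{thm:private}
\emph{(Security with private randomness.)} For $\ell$-bit messages and every
odd $r$, this protocol has a preamble of $4\ell+1$ flows and satisfies
\[
 p(\epsilon')\le n^{c\ell}\,\epsilon'^{\,(r+1)/(r+2)},
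\]
where $c$ is an absolute constant and $n\le2\log(1/\epsilon')+r+2$.
\end{theorem}
\begin{proof}
Bob makes $j$ checks. Stop a clean run just after the $e$th passed check,
counting both parties. Suppose that Alice and Bob have then used the first
$a_A$ and $a_B$ blocks of their strings. Every disclosed block except Alice's
first follows a passed check, so $a_A+a_B\le2e$.

Suppose first that $a_A,a_B>0$. Then both preambles are complete, with messages
$m_A\ne m_B$. Take the least $i$ with $c_i(m_A)=1$ and $c_i(m_B)=0$. Alice has
drawn level $2i$, and Bob has drawn level $2i-1$. Let $\nu$ be the level of the
later of these two draws. Just before it,
\begin{equation}\label{eq:fixed}
 \text{all other polynomials of level at most $\nu$ are fixed, in both
 sessions.}
\end{equation}
Indeed, if Alice draws later, Bob has fixed his levels up to $2i-1$, and his
level $2i$ is zero. If Bob draws later, Alice has fixed her levels up to $2i$.
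If instead only one of $a_A,a_B$ is positive, let $\nu$ be the first level
drawn by that party.

There are at most $4\ell(r+1)^2$ triples $(a_A,a_B,\nu)$. Fix one, and consider
the event that the run stops with this triple. Let $H_A(k)$ and $H_B(k)$ be the
prefixes of $a_A$ and $a_B$ blocks, and simulate them by independent uniform
strings $Y_A$ and $Y_B$. In the simulation each check concerns a block that has
not been used before. So the event has probability at most $\pi=q^{-e}$ on
every input state.

For any level $\nu'$, the number of choices for all polynomials of level
greater than $\nu'$ in both sessions is at most
\[
 N=2^{2n\sum_{\nu''>\nu'}w_{\nu''}}\le2^{w_{\nu'}/2},
 \qquad\text{so that}\qquad
 N2^{1-w_{\nu'}}\le2^{1-4n}\le\pi g.
\]
Put $\kappa=2w_1^2$, and suppose that $a_A,a_B>0$. Let $X$ be the party that
draws level $\nu$, and let $X'$ be the other one. Apply Lemma~\ref{lem:hash},
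where $h$ consists of the first $a_X$ blocks of the polynomial drawn, and where
the output, if the event occurs, is
\[
 C=\{k:H_{X'}(k)=Y_{X'}\},\qquad\phi=Y_X-(H_X-h).
\]
By \eqref{eq:fixed}, this pair is determined by the record before the draw and
the polynomials of level greater than $\nu$. Hence
\[
 \Pr_{\rm sim}\{\text{event},\ H_A(K)=Y_A,\ H_B(K)=Y_B\}
 \le\kappa\big(q^{-a_X}\Pr\{K\in C\}+2\pi g\big).
\]
Apply the lemma again, to the earlier of the two draws. Let $h'$ be the first
$a_{X'}$ blocks of that polynomial, and output $\mK$ and
$Y_{X'}-(H_{X'}-h')$ if the event occurs. The smaller levels in the session of
$X'$ are fixed before this draw, so
\[
 \Pr\{K\in C\}=\Pr_{\rm sim}\{\text{event},\ H_{X'}(K)=Y_{X'}\}
 \le\kappa\big(\pi q^{-a_{X'}}+2\pi g\big).
\]
By \eqref{eq:sim} and \eqref{eq:depth}, the real probability of the event is at
most
\[
 q^{a_A+a_B}\kappa^2\pi\big(q^{-a_A-a_B}+4g\big)
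 \le\kappa^2(q^{-e}+4q^eg)\le5\kappa^2\sqrt{qg}.
\]
If only one of $a_A,a_B$ is positive, the second application alone, made for
that party at level $\nu$, gives the same bound.

Lemma~\ref{lem:interp} now applies with $\Gamma=20\ell(r+1)^3\kappa^2\sqrt q$.
Since $\kappa=2(8n)^{8\ell}$ and $2j/(2j+1)=(r+1)/(r+2)$, the theorem
follows.\hfill$\square$
\end{proof}

Three keyed flows already give the exponent $4/5$, which by
Theorem~\ref{thm:det} no deterministic protocol reaches. Letting $r$ grow gives
the following.

\begin{corollary}
Fix the message length $\ell$ and let $\epsilon'\to0$. There are protocols with
private randomness, $O(\log(1/\epsilon'))$ key bits and flows, and
$p(\epsilon')\le\epsilon'(\log(1/\epsilon'))^{O(\ell)}$. No family of protocols
that is deterministic, or has a bounded number of keyed flows, achieves
$p(\epsilon')\le\epsilon'^{1-o(1)}$.
\end{corollary}
\begin{proof}
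Take the least odd $r\ge\log(1/\epsilon')$ in Theorem~\ref{thm:private}, so
that $\epsilon'^{-1/(r+2)}\le2$. The second statement follows from
Theorems~\ref{thm:lower} and~\ref{thm:det}.\hfill$\square$
\end{proof}

\section{Conclusions}\label{sec:concl}

With classical knowledge of the key, the bound $\epsilon+|\mT|\epsilon'$ of
\cite{AL} describes rare tags. With a locked key and SU$_2$ hashing of long
messages it can describe the average, because Eve adapts her measurement to the
tag. Keys that satisfy the quantum trace-distance criterion retain the bound
$\epsilon+\epsilon'$, and we do not claim that any particular QKD system leaves
Eve with the states used in our attacks.

For a fixed message set, a suitable protocol avoids almost all of the loss. The
best exponent is $2/3$ without randomness or with a single keyed flow. With
randomness it tends to one as the number $r$ of keyed flows grows, and falls
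short of one by $\Theta(1/r)$.

Two questions remain. We have the exact exponent for $r\ge2$ only when a public
random string is available, and do not know whether private randomness achieves
it. Also, the protocol of Theorem~\ref{thm:private} is suited only to short
messages, since its communication and its loss factor are exponential in
$\ell$. The best dependence on the message length is open.

\begin{thebibliography}{99}
\bibitem{AL} Abidin, A., Larsson, J.-\AA.: Direct proof of security of
Wegman-Carter authentication with partially known key. arXiv:1303.0210 (2013)
\bibitem{GF} Anderson, R., Bergadano, F., Crispo, B., Lee, J.-H., Manifavas,
C., Needham, R.: A new family of authentication protocols. ACM Oper. Syst. Rev.
32(4) (1998)
\bibitem{BHLMO} Ben-Or, M., Horodecki, M., Leung, D.W., Mayers, D., Oppenheim,
J.: The universal composable security of quantum key distribution. In: TCC
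(2005)
\bibitem{BN} Bluhm, A., Nechita, I.: Joint measurability of quantum effects and
the matrix diamond. J. Math. Phys. 59 (2018)
\bibitem{BJK} Boddu, N.G., Jain, R., Kapshikar, U.: Quantum secure
non-malleable extractors. arXiv:2109.03097 (2021)
\bibitem{CL} Cederl\"of, J., Larsson, J.-\AA.: Security aspects of the
authentication used in quantum cryptography. IEEE Trans. Inf. Theory 54 (2008)
\bibitem{CW} Cheng, K., Wu, R.: Matrix samplers and quantum-proof extractors:
their correspondence and almost-optimal constructions. arXiv:2610.37122 (2026)
\bibitem{DS} Davidson, K.R., Szarek, S.J.: Local operator theory, random
matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces,
vol.~I (2001)
\bibitem{DHLST} DiVincenzo, D.P., Horodecki, M., Leung, D.W., Smolin, J.A.,
Terhal, B.M.: Locking classical correlations in quantum states. Phys. Rev.
Lett. 92, 067902 (2004)
\bibitem{DPW} Dodis, Y., Pietrzak, K., Wichs, D.: Key derivation without
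entropy waste. In: EUROCRYPT (2014)
\bibitem{DW} Dodis, Y., Wichs, D.: Non-malleable extractors and symmetric key
cryptography from weak secrets. In: STOC (2009)
\bibitem{DFHL} Dupuis, F., Florjanczyk, J., Hayden, P., Leung, D.: Locking
classical information. arXiv:1011.1612 (2010)
\bibitem{FHS} Fawzi, O., Hayden, P., Sen, P.: From low-distortion norm
embeddings to explicit uncertainty relations and efficient information locking.
J. ACM 60 (2013)
\bibitem{JX} Junge, M., Xu, Q.: Noncommutative Burkholder/Rosenthal
inequalities II: applications. Israel J. Math. 167 (2008)
\bibitem{KRBM} K\"onig, R., Renner, R., Bariska, A., Maurer, U.: Locking of
accessible information and implications for the security of quantum
cryptography. arXiv:quant-ph/0512021 (2005)
\bibitem{KRS} K\"onig, R., Renner, R., Schaffner, C.: The operational meaning
of min- and max-entropy. IEEE Trans. Inf. Theory 55 (2009)
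\bibitem{NSS} Naor, M., Segev, G., Smith, A.: Tight bounds for unconditional
authentication protocols in the manual channel and shared key models. IEEE
Trans. Inf. Theory 54 (2008)
\bibitem{PR} Pass, R., Rosen, A.: New and improved constructions of
non-malleable cryptographic protocols. In: STOC (2005)
\bibitem{Portmann} Portmann, C.: Key recycling in authentication.
arXiv:1202.1229 (2012)
\bibitem{RW} Renner, R., Wolf, S.: Unconditional authenticity and privacy from
an arbitrarily weak secret. In: CRYPTO (2003)
\bibitem{Simmons} Simmons, G.J.: Authentication theory/coding theory. In:
CRYPTO (1984)
\bibitem{WC} Wegman, M.N., Carter, J.L.: New hash functions and their use in
authentication and set equality. J. Comput. Syst. Sci. 22 (1981)
\bibitem{WF} Wootters, W.K., Fields, B.D.: Optimal state-determination by
mutually unbiased measurements. Ann. Phys. 191 (1989)
\end{thebibliography}
\end{document}
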